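# Accelerated Exploration of Prices and Promotions: Thompson Sampling with a Single Momentum Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a retailer who learns personalized prices and promotions under multinomial logit demand by Thompson sampling. In practice, posterior draws are replaced by a Langevin chain that takes a few gradient steps per customer, far too few to mix. We show that momentum decides whether this works. With momentum and a rarely used restart, one gradient step per customer gives Bayesian regret $\widetilde O(\sqrt T)$ for every sequence of $T$ customers. With a budget polylogarithmic in $T$, the bound becomes $O(D\sqrt{T\log T})$, where $D$ is the number of demand parameters. The algorithm runs one chain on the true, non-Gaussian posterior and uses no variance inflation, forced exploration, or curvature matrix. Without momentum, $N$ steps per customer can lose order $T/N$, and the standard fixed budget loses $T^{1-o(1)}$ even in a stationary market with one product.

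**Keywords:** Demand models, pricing, promotions, Thompson sampling, Langevin dynamics, acceleration

## 1 Introduction

An online retailer chooses a price for each product in a category and decides which products receive a badge or a prominent position. It does so while still learning how customers respond. Jain et al. (2024) propose Thompson sampling on a multinomial logit model for this task: draw demand parameters from the posterior and act as if the draw were true. They give a regret bound of order $\sqrt T$ for exact draws.

Exact draws are not available, so their contextual experiments use Langevin dynamics. The firm keeps one parameter vector and, between customers, takes 100 noisy gradient steps of size proportional to $1/t$. Xu et al. (2022) use the same recipe for contextual bandits. It needs nothing beyond a gradient, but the existing guarantees do not cover it. They require the chain to converge between customers, which can take order $T$ steps.

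Consider a coffee retailer that has seen a million customers when a new season begins. Last season's demand is known precisely, which forces a step size of about one in a million. The effect of a seasonal badge is not known at all. If the chain currently holds that the badge hurts sales, the badge is not shown and no data arrive to correct that belief. Only the chain's own noise can change it, and this takes about a million steps.

In this paper, we show that a momentum term removes the problem. Momentum cuts the wait from order $T$ steps to order $\sqrt T$, which a $\sqrt T$ regret budget can absorb. The proof has to overcome three obstacles.

First, momentum of this kind does not accelerate sampling for general convex losses. We show that it does for logit losses, whatever prices, promotions, and customers generated the data, because their curvature changes slowly in relative terms along the chain.

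Second, the chain chooses the data that define its own target. About $\sqrt T$ observations arrive during one relaxation time, and they can push it out of phase with any ideal reference chain. We split the discrepancy into a part that is small relative to the posterior's spread and a part that is small in Euclidean length.

Third, a tiny parameter error can change which product is promoted. We use the structure of optimal logit prices to show that both parts of the discrepancy are harmless.

In summary, we make two contributions. Our main result, Theorem 1, shows that a single momentum chain with $N$ steps per customer has regret $O(D\sqrt{T\log T})+\widetilde O(\sqrt T/N)$. Theorem 2 shows that without momentum, regret can be of order $T/N$. For managers, the momentum chain has a further benefit: apart from rare restarts, the price quoted to a given customer type moves by at most $T^{-1/2}$ per round.

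## 2 Related Literature

Our work connects adaptive pricing, approximate Thompson sampling, and accelerated sampling.

### 2.1 Adaptive Pricing and Approximate Thompson Sampling

Regret of order $\sqrt T$ is unavoidable in the worst case for parametric pricing (Broder and Rusmevichientong, 2012; Javanmard et al., 2020). Miao and Chao (2021), Jain et al. (2024), and Zhang et al. (2026) analyze Thompson sampling under logit demand with exact posterior draws. The last of these obtains a leading term that is linear in the dimension and free of the worst-case curvature constant.

Sampling error can cause linear regret (Phan et al., 2019). Mazumdar et al. (2020) and Zheng et al. (2024) analyze Langevin sampling, without and with momentum, for separate arms with strongly log-concave likelihoods. There the posterior stays well conditioned. Wang et al. (2025) take a stochastic approximation view of the multi-armed problem. Xu et al. (2022) allow ill-conditioned posteriors, but their step count grows linearly with the condition number. They observe that far fewer steps often work in practice. Table 1 summarizes these guarantees.

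| Paper | Model | Posterior may be ill conditioned | Gradient steps per round in the guarantee |
|---|---|---|---|
| **This paper** | Contextual logit | Yes | 1 |
| Zhang et al. (2026) | Contextual logit | Yes | Exact draws assumed |
| Jain et al. (2024) | Contextual logit | Yes | Exact draws assumed |
| Zheng et al. (2024) | Separate arms | No | Independent of $T$, up to logarithms |
| Xu et al. (2022) | Contextual linear | Yes | Up to order $T$ |
| Mazumdar et al. (2020) | Separate arms | No | Independent of $T$, up to logarithms |

*Table 1: Sampling requirements of regret guarantees.*

A firm has other ways to save gradient evaluations. It can store a $D\times D$ preconditioner, or hold one draw fixed for a long batch while computing the next. Our subject is the single warm-started chain that is both updated and acted upon in every round.

### 2.2 Accelerated Sampling and Proof Techniques

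Our update is the integrator of Brünger et al. (1984). Cao et al. (2023) prove square-root acceleration for the continuous-time dynamics, and Bou-Rabee (2026) obtains it for a Metropolis-adjusted scheme. Sharma (2026) shows that samplers of heavy-ball type do not accelerate in general. These results concern a fixed target. Running even an accelerated sampler to convergence would cost about $\sqrt T$ steps per customer here.

We borrow several tools:

- self-concordance of logit losses (Bach, 2010);
- Lyapunov functions with a position–velocity cross term (Mattingly et al., 2002);
- the path-reversal identity for Langevin integrators (Sivak et al., 2013);
- the counting and posterior symmetry arguments of Russo and Van Roy (2013, 2014);
- the separate treatment of highly informative observations (Faury et al., 2022).

Abeille and Lazaric (2017) and Perneczky et al. (2026) analyze Thompson sampling through gradients of the optimal value. Our Lemma 8 is in that spirit, and bounds such gradients by the value's fluctuation.

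## 3 Choice Based Demand Model

### 3.1 Problem Formulation

A firm offers $K$ products for $T$ rounds. In round $t$ it observes a context $\mathbf c_t$ and chooses an action
$$a_t=(\mathbf p_t,\mathbf x_t)\in[\underline p,1]^K\times\mathcal X .$$
Here $\mathcal X$ is any compact set of promotions and $0\le\underline p\le1$. Prices are measured net of cost and have a common ceiling, normalized to one.

Product $i$ has a continuous feature vector $z_i=z_i(\mathbf c,p_i,\mathbf x)\in\mathbb R^D$, with Euclidean norm $|z_i|\le b$ for some $b\ge1$. The no-purchase option has $z_0=0$ and $p_0=0$. Choice probabilities and expected profit are
$$q_i(\theta;\mathbf c,a)=\frac{e^{z_i\cdot\theta}}{\sum_{j=0}^Ke^{z_j\cdot\theta}},\qquad R_\theta(\mathbf c,a)=\sum_{i=1}^Kp_i\,q_i(\theta;\mathbf c,a).$$
The customer's choice $I_t$ is drawn from $q(\theta_*;\mathbf c_t,a_t)$.

The linear contextual model of Jain et al. (2024), with zero costs and $\mathbf c\in\mathbb R^d$, is the case
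$$z_i\cdot\theta=\langle\alpha_i,\mathbf c\rangle-\langle\beta_i,\mathbf c\rangle p_i+\langle\gamma_i,\mathbf c\rangle x_i,\qquad D=3dK.\tag{1}$$
Contextual logistic bandits are the case of one product at a fixed price.

The prior is $\theta_*\sim\mathcal N(\mu,I)$, which corresponds to the ridge penalty used in Langevin implementations. Other Gaussian priors reduce to it by a linear change of variables. The posterior before round $t$ is $\pi_t\propto e^{-L_t}$, where
$$L_t(\theta)=\tfrac12|\theta-\mu|^2+\sum_{s<t}\ell_s(\theta),\qquad \ell_s(\theta)=-\log q_{I_s}(\theta;\mathbf c_s,a_s).$$

### 3.2 Firm's Goal

Let $F_t(\theta)=\max_aR_\theta(\mathbf c_t,a)$. The firm minimizes Bayesian regret,
$$\mathrm{Reg}_T^B=\mathbb E\sum_{t=1}^T\big[F_t(\theta_*)-R_{\theta_*}(\mathbf c_t,a_t)\big],$$
using $N$ gradient evaluations of the loss per round. Our bound involves
$$\kappa_*=\sup_{\mathbf c,\,a,\,0\le i\le K}\frac1{q_i(\theta_*;\mathbf c,a)},\qquad \kappa=\mathbb E\kappa_*\le(K+1)\,\mathbb Ee^{2b|\theta_*|}.$$
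The constant $\kappa$ is finite and does not depend on $T$. The algorithm does not need to know it.

## 4 Solution Concept

### 4.1 Thompson Sampling with Momentum

Plain Langevin Thompson sampling starts at $\mu$ and repeats the update
$$\theta\leftarrow\theta-\eta_t\nabla L_t(\theta)+\sqrt{2\eta_t/\psi}\,\xi,\qquad \xi\sim\mathcal N(0,I),\tag{2}$$
$N$ times in round $t$, where $\psi$ is an inverse temperature. It then plays an optimal action for $\theta$.

We add a velocity $v$. For a sufficiently large absolute constant $C_0$, put
$$Q=C_0b^2D\log(2bDT),\quad h=\frac1{Q^4\sqrt T},\quad \nu=Q^3,\quad V=Q^{5/2},\quad n=\lceil Q^8\sqrt T\rceil .$$
Here $h$ is the step size, $\nu$ the friction, $V$ a speed limit, and $n$ the length of a restart.

**Algorithm 1: Momentum Thompson Sampling for the Multinomial Demand Model**

Set $\theta=\mu$ and $v=0$. For $t=1,\dots,T$:

1. Repeat $N$ times:
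   - If a restart is in progress, perform one of its steps.
   - Otherwise draw $\xi\sim\mathcal N(0,I)$ and compute
   $$v^+=\frac{(1-\nu h/2)\,v-h\nabla L_t(\theta)+\sqrt{2\nu h}\,\xi}{1+\nu h/2}.\tag{3}$$
   If $|v^+|\le V$, accept the step by setting $v\leftarrow v^+$ and $\theta\leftarrow\theta+hv^+$. If not, begin a restart.
2. Observe $\mathbf c_t$, play $a_t\in\arg\max_aR_\theta(\mathbf c_t,a)$, and observe $I_t$.

A *restart* runs $n$ steps of Nesterov's accelerated gradient method from $\mu$, on the loss that was current when the restart began. Meanwhile $\theta$ is held fixed. At the end, $\theta$ is replaced by the output and $v$ by zero.

Between restarts, the update is noisy gradient descent with momentum:
$$\theta_{k+1}=\theta_k+\rho(\theta_k-\theta_{k-1})-\eta\nabla L_t(\theta_k)+\sqrt{2\eta(1-\rho)}\,\xi_k,$$
with $\rho=(2-\nu h)/(2+\nu h)$ and $\eta=2h^2/(2+\nu h)$. Setting $\rho=0$ recovers (2) with $\psi=1$.

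### 4.2 Theoretical Guarantees

**Theorem 1.** *There are absolute constants $C_0$ and $C$ such that, for every $T$, every integer $1\le N\le\sqrt T$, and every fixed sequence of contexts, Algorithm 1 satisfies*
$$\mathrm{Reg}_T^B\le C\,D\sqrt{T\log(2bT)}+\kappa\,Q^C\,\frac{\sqrt T}{N}.$$
*The same bound holds if each $\mathbf c_t$ is a function of the history through round $t-\lceil n/N\rceil$.*

Proof: See Web Appendices A–C.

The first term is the cost of learning. It matches the $\widetilde O(D\sqrt T)$ order known for exact Thompson sampling in related logit models with bounded priors, and it does not contain $\kappa$. The second term is the cost of limited computation. For a given model it is already $\widetilde O(\sqrt T)$ at $N=1$, and the first term dominates once $N\ge\kappa Q^C$.

Contexts need not be stationary or diverse. The last sentence of the theorem also lets the customer population react to the firm's policy after a delay.

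**Corollary 1.** *In model (1) with $N=1$, the price that Algorithm 1 would quote for any given product and context changes by at most $T^{-1/2}$ between consecutive rounds, except when a restart ends. The expected number of these exceptions is at most $\kappa Q^C$.*

Proof: See Web Appendix C.3.

**Remark.** The exponent of $Q$ is large, and we have not optimized it. The tuning is chosen for the proof and is not a numerical recommendation.

## 5 Comparison with Langevin Dynamics without Momentum

Consider one product with its price fixed at one, and two display formats $x\in\{0,1\}$. The mean utility is $\alpha+\gamma x$, and the prior is standard Gaussian.

**Theorem 2.** *Plain Langevin Thompson sampling (2) satisfies the following lower bounds.*

1. *(Two seasons.) Let $T$ be even, and let each half of the horizon have its own pair $(\alpha,\gamma)$. For every $N$, every $\psi>0$, and all deterministic nonincreasing step sizes $0<\eta_t\le1/t$,*
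$$\mathrm{Reg}^B_T\ge c\,\lfloor T/(100N)\rfloor,$$
*where $c>0$ is an absolute constant.*
2. *(One stationary market.) Fix $N$, $\psi>0$, and $\eta_t=\eta_0/t$ with $0<\eta_0\le1$. For every true parameter with $\gamma_*>0$, there is a constant $C'$ such that the expected regret is at least*
$$T\exp\big(-C'(\log\log T)^4\big)$$
*for all large $T$. A bound of the same form holds for Bayesian regret.*

Proof: See Web Appendix D.

Steps of order $1/t$ are the usual stable choice, since the curvature of $L_t$ grows linearly in $t$. With such steps, Part 1 shows that plain Langevin dynamics needs $N=\widetilde\Omega(\sqrt T)$ to reach the regret that momentum reaches with $N=1$. Part 2 covers the step sizes, temperatures, and step counts used by Jain et al. (2024). Its loss comes from rare runs in which a good promotion is abandoned, so a small simulation may not reveal it.

## 6 Conclusion

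Thompson sampling for prices and promotions does not need a fresh posterior draw for each customer. One momentum chain, advanced by one gradient step per round, attains $\widetilde O(\sqrt T)$ Bayesian regret while moving prices gradually. The same budget without momentum can give linear regret.

Our analysis requires utilities that are linear in the parameters, so it does not cover neural network utilities. It also excludes customers who react immediately to the latest action. We do not know whether the restart can be removed, or what the best dependence on $D$ is when $N=1$.

# Web Appendix

## A Properties of the Logit Posterior

### A.1 Conventions and Basic Bounds

In Appendices A–C, $C$ and $c$ are positive absolute constants that may change from line to line and do not depend on $C_0$. We use a threshold $\epsilon_0=Q^{-C_*}$. The exponent $C_*\ge10$ is fixed in Appendix C.2, and no constant before that point depends on it. The constant $C_0$ is chosen last.

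A quantity is *negligible*, written $\iota$, if it is at most $(QT)^Ce^{-cQ}$. For large $C_0$ this is below any prescribed power of $1/(QT)$.

Put $m=\lceil n/N\rceil$ and $\Lambda=1+b^2T$. The tuning gives
$$h^2\Lambda\le Q^{-7},\quad \nu h\le Q^{-1},\quad Q^4\le nh\le2Q^4,\quad b^2\le 2Q/C_0,\quad bV\le2\nu/\sqrt{C_0}.\tag{A1}$$

Let $z_{s,i}$ and $q_s(\theta)$ be the features and choice probabilities at the action played in round $s$. Write $\|u\|_H^2=u^\top Hu$, and define
$$X_s(u)=\max_i|z_{s,i}\cdot u|,\qquad \phi(x)=\min(x^2,x),\qquad \mathrm{KL}_s(\theta)=\mathrm{KL}\big(q_s(\theta_*)\,\|\,q_s(\theta)\big),$$
$$U_t(\theta)=L_t(\theta)-L_t(\theta_*),\qquad H_t=\nabla^2L_t(\theta_*),$$
$$\Phi_t(\theta)=U_t(\theta)-\nabla L_t(\theta_*)\cdot(\theta-\theta_*)=\tfrac12|\theta-\theta_*|^2+\sum_{s<t}\mathrm{KL}_s(\theta).$$
The function $\Phi_t$ is convex in $\theta$ and increasing in $t$.

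The second and third derivatives of $\ell_s$ are the second and third central moments of $z_{s,I}$ for $I\sim q_s(\theta)$. Hence $|\nabla^3\ell_s[u,u',u']|\le2X_s(u)\,\nabla^2\ell_s[u',u']$. Integrating derivatives along segments gives
$$I\preceq\nabla^2L_t\preceq\Lambda I,\qquad \|q_s(\theta+u)-q_s(\theta)\|_1\le X_s(u),\qquad \nabla^2\ell_s(\theta+u)\preceq e^{2X_s(u)}\nabla^2\ell_s(\theta).\tag{A2}$$
The error bound for the trapezoid rule gives
$$\Big|L_t(\theta+u)-L_t(\theta)-\tfrac12\big(\nabla L_t(\theta)+\nabla L_t(\theta+u)\big)\cdot u\Big|\le b\Lambda|u|^3.\tag{A3}$$
Smoothness also gives $|\nabla L_t|^2\le2\Lambda(L_t-\min L_t)$.

**Lemma 1.**

*(a) Let $X=X_s(\theta-\theta_*)$, and let $\mathbb E_*$ average over $I_s\sim q_s(\theta_*)$. Then*
$$\frac{\phi(X)}{11\kappa_*}\le \mathrm{KL}_s(\theta)\le\log\mathbb E_*e^{\ell_s(\theta)-\ell_s(\theta_*)}\le2\phi(X).$$
*(b) $\pi_t(L_t>\min L_t+Q)\le2^De^{-Q/2}$, which is negligible.*

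*(c) $\mathbb E\int\Phi_t\,d\pi_t=D$.*

*Proof.* (a) Let $u_i=z_{s,i}\cdot(\theta-\theta_*)$. The exponential moment equals $\mathbb E_*e^{u_I}\,\mathbb E_*e^{-u_I}$. This is at most $e^{2X}$, and at most $e^{X^2}$ by Hoeffding's lemma. The middle inequality is Jensen's.

For the first inequality, let $a=\log\mathbb E_*e^{u_I}$. Then $\mathrm{KL}_s=\mathbb E_*[e^{u_I-a}-1-(u_I-a)]$. Since $u_0=0$, some $i$ has $|u_i-a|\ge X/2$. Now use $e^x-1-x\ge\phi(|x|)/e$ and $\phi(X/2)\ge\phi(X)/4$.

(b) Translate so that the minimum of $L_t$ is $L_t(0)=0$. Convexity gives $L_t(\theta/2)\le L_t(\theta)/2$, so $\int e^{-L_t/2}\le2^D\int e^{-L_t}$. Apply Markov's inequality.

(c) Given the history, $\theta_*$ has law $\pi_t$. For an independent draw $\theta'\sim\pi_t$, we have $\mathbb E\Phi_t(\theta')=\mathbb E[\nabla L_t(\theta_*)\cdot(\theta_*-\theta')]$. This equals $D$ by integration by parts. ∎

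### A.2 Geometry Near the True Parameter

**Lemma 2.** *Fix $t$ and drop it from the notation.*

*(a) Suppose $\Phi(\theta)\le B$ with $B\ge1$, and let $G=\nabla^2L(\theta)$. Then*
$$\frac{H}{9b^2B}\preceq G\preceq9b^2B\,H,\qquad |(G-H)u|\le8b^2B\|u\|_H,\qquad \|\theta-\theta_*\|_H^2\le18b^2B^2 .$$
*(b) If $L(\theta_*)\le\min L+Q$, then $\|\nabla L(\theta_*)\|_{H^{-1}}\le Q^2$, and $\Phi\le2U+Q^{10}$ everywhere.*

*(c) There is a radius $\varrho=Q^{-C}\le1/b$ with the following property. If $L(\theta_*),L(\theta)\le\min L+Q$ and $\|u\|_H\le\varrho$, then $L(\theta+u)\le L(\theta)+1$ and $\Phi(\theta+u)\le\Phi(\theta)+1$.*

*Proof.* (a) For $s<t$ and $0\le i,j\le K$, put $z=z_{s,i}-z_{s,j}$ and $r=\sqrt{q_{s,i}(\theta)q_{s,j}(\theta)}$. Define $r_*$ in the same way at $\theta_*$. Summing over $(s,i,j)$,
$$G=I+\tfrac12\sum r^2zz^\top,\qquad H=I+\tfrac12\sum r_*^2zz^\top .$$
Squared Hellinger distance is at most KL divergence, which adds over product measures. Hence $\sum(r-r_*)^2\le2B$.

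Since $|z|\le2b$, the triangle inequality gives $\big|\|u\|_G-\|u\|_H\big|\le2b\sqrt B\,|u|$. As $G,H\succeq I$, the first claim follows. By Cauchy–Schwarz,
$$|(G-H)u|\le b\sum|r-r_*|\,(r+r_*)\,|z\cdot u|\le2b\sqrt B\,(\|u\|_G+\|u\|_H),$$
which gives the second claim. The first claim holds along the whole segment from $\theta_*$ to $\theta$, so Taylor's formula for $\Phi$ gives the third.

(b) Let $S=\nabla L(\theta_*)$. If $\|u\|_H=1/(4b)$, then $\Phi(\theta_*+u)\le1$ by (A2), so $-Q\le S\cdot u+1$. Thus $\|S\|_{H^{-1}}\le4b(Q+1)\le Q^2$.

For $\delta=\theta-\theta_*$, (A2) also gives
$$\Phi(\theta)\ge\|\delta\|_H^2\int_0^1(1-r)e^{-2b|\delta|r}\,dr\ge\frac{\|\delta\|_H^2}{2+2b|\delta|}.$$
Using $|\delta|^2\le2\Phi$ and Young's inequality,
$$|S\cdot\delta|\le Q^2\sqrt{\Phi\,\big(2+2b\sqrt{2\Phi}\big)}\le\tfrac12(\Phi+Q^{10}).$$
The claim follows from $U=\Phi+S\cdot\delta$.

(c) By (b), $\Phi(\theta)\le Q^C$. Integrating the Hessian from $\theta_*$ to $\theta$ and using (a) gives $\|\nabla\Phi(\theta)\|_{H^{-1}}\le Q^C$. The same bound holds for $\nabla L=\nabla\Phi+S$. By (a) and (A2), $\nabla^2L\preceq Q^CH$ within distance $1/b$ of $\theta$. Apply Taylor's formula. ∎

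### A.3 Most Rounds Are Quiet

We measure the novelty of round $t$, and of the recent past, by
$$w_t=\sup_{\delta\ne0}\frac{\phi(X_t(\delta))}{\Phi_t(\theta_*+\delta)},\qquad \epsilon_t=\sum_{s=t-5m+1}^tw_s\quad(t\ge5m).$$
Call round $t$ *quiet* if $t\ge5m$ and $\epsilon_t\le\epsilon_0$.

**Lemma 3.**

*(a) $\mathbb E\sum_{t\ge5m}\min(1,\epsilon_t)\le5m\kappa Q^2$.*

*(b) If $t$ is quiet and $s_0=t-m+1\le s\le t$, then $\Phi_s\le2\Phi_{s_0}$ and $\max_i\|z_{s,i}\|^2_{H_{s_0}^{-1}}\le w_s$.*

*Proof.* (a) By Lemma 1(a), $w_t\le11\kappa_*\sigma_t$, where
$$\sigma_t=\sup_{\delta\ne0}\frac{\phi(X_t(\delta))}{|\delta|^2+\sum_{s<t}\phi(X_s(\delta))}.$$
Fix an integer $j$ and keep $j$ matrices $\Gamma_1,\dots,\Gamma_j$, each initially $I/j$. In round $t$, if $\|z_{t,i}\|_{\Gamma_l^{-1}}>1$ for some pair $(i,l)$, choose one such pair, add $z_{t,i}z_{t,i}^\top$ to $\Gamma_l$, and assign round $t$ to $l$. Each assignment at least doubles a determinant. So there are at most $jD\log_2(1+jb^2T)$ assignments.

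In an unassigned round, $X_t(\delta)^2\le\|\delta\|^2_{\Gamma_l}$ for every $l$. The function $y\mapsto\phi(\sqrt y)$ is increasing and subadditive, so
$$\phi(X_t(\delta))\le|\delta|^2/j+\sum_{s<t\text{ assigned to }l}\phi(X_s(\delta)).$$
Summing over $l$ gives $\sigma_t\le1/j$.

Apply this for $j=2,4,8,\dots$ up to $2T$. We obtain $\sum_t\min(1,\sigma_t)\le CD\log^2(2bT)$, and hence $\sum_t\min(1,w_t)\le\kappa_*Q^2$. Each $w_s$ appears in at most $5m$ of the sums $\epsilon_t$.

(b) Lemma 1(a) gives $\Phi_{s+1}\le(1+2w_s)\Phi_s$, which proves the first claim. Therefore $\phi(X_s(\delta))\le2w_s\Phi_{s_0}(\theta_*+\delta)$. Letting $\delta\to0$ along a direction $u$ gives $X_s(u)^2\le w_s\|u\|^2_{H_{s_0}}$. ∎

## B Analysis of the Momentum Chain

Number the steps $k=0,1,\dots$. Step $k$ belongs to round $t(k)=\lfloor k/N\rfloor+1$ and maps $(\theta_k,v_k)$ to $(\theta_{k+1},v_{k+1})$. We draw $\xi_k$ at every step, whether or not it is used.

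The output of a restart is determined when the restart begins. For the analysis only, we set $\theta_k$ equal to that output, and $v_k=0$, throughout the restart.

After $n$ steps, Nesterov's method has error at most $\frac{\Lambda+1}2|\mu-\arg\min L_t|^2e^{-n/\sqrt\Lambda}$ (Bubeck, 2015, Theorem 3.18). Since $|\mu-\arg\min L_t|\le2bT$, this error is at most 1.

### B.1 The Chain Has Low Energy in Quiet Periods

**Lemma 4.** *Outside an event of negligible probability, the following holds for every quiet $t$. All steps of rounds $t-m+1,\dots,t$ are accepted steps of the form (3), and $U_{t(k)}(\theta_k)\le Q^5$ for $(t-m)N\le k\le tN$.*

*Proof.* Write
$$\delta_k=\theta_k-\theta_*,\quad g_k=\nabla L_{t(k)}(\theta_k),\quad \hat v_k=\frac{2v_k-hg_k}{2+\nu h},\quad E_k=\tfrac12|v_k|^2+U_{t(k)}(\theta_k)+Q .$$

*Step 1: the good event.* By Lemma 1(b) and Gaussian tails, we may assume that $L_s(\theta_*)\le\min L_s+Q$ for all $s$ and $|\xi_k|^2\le Q$ for all $k$. Then $|v_k|^2\le2E_k$ and $|g_k|^2\le2\Lambda E_k$. The speed limit and the accuracy of restarts give the crude bound $E_k+|\delta_k|^2\le(QT)^C$.

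We may also assume that, over every interval of steps or rounds,
$$\sum\sqrt{2\nu h}\,\xi_i\cdot\hat v_i\le\frac{\nu h}4\sum|\hat v_i|^2+4Q,\qquad \sum\sqrt{2\nu h}\,\xi_i\cdot\delta_i\le\frac h4\sum|\delta_i|^2+4\nu Q,\tag{B1}$$
$$\sum\big[\ell_s(\theta_{sN})-\ell_s(\theta_*)\big]\le\sum2w_s\Phi_s(\theta_{sN})+Q.\tag{B2}$$
Each inequality fails with probability at most $e^{-Q}$, by an exponential supermartingale conditional on $\theta_*$. For (B2) this uses Lemma 1(a).

Fix a quiet $t$, and consider indices $j\le k$ in the stretch $[(t-5m)N,tN]$. By Lemma 2(b), $\Phi_s(\theta_{sN})\le\Phi_{s+1}(\theta_{sN})\le2E_{sN}+Q^{10}$. So (B2) gives
$$\sum_{s:\,j<sN\le k}\big[\ell_s(\theta_{sN})-\ell_s(\theta_*)\big]\le4\epsilon_0\max_{j<i\le k}E_i+2Q.\tag{B3}$$

*Step 2: two one-step inequalities.* For an accepted step, put
$$\bar v_k=\frac{v_k+v_{k+1}}2=\hat v_k+\frac{\sqrt{2\nu h}}{2+\nu h}\,\xi_k .$$
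Then (3) reads $v_{k+1}-v_k+hg_k=-\nu h\bar v_k+\sqrt{2\nu h}\,\xi_k$.

Let $\mathcal H_k=E_k-\frac h2g_k\cdot v_k$. If the loss does not change at this step, (A3) gives
$$\begin{aligned}\mathcal H_{k+1}-\mathcal H_k&\le\bar v_k\cdot(v_{k+1}-v_k+hg_k)+b\Lambda h^3V^3\\&\le-\frac{\nu h}2|\hat v_k|^2+\sqrt{2\nu h}\,\xi_k\cdot\hat v_k+C\nu hQ .\end{aligned}\tag{B4}$$
If $k+1=sN$, the new observation adds at most $\ell_s(\theta_{sN})-\ell_s(\theta_*)+hbV$, and $hbV\le\nu h$.

Let $J_k=\delta_k\cdot v_k+\frac\nu2\,\delta_k\cdot(\delta_k-hv_k)$. Direct expansion gives
$$J_{k+1}-J_k=h|v_{k+1}|^2-h\,\delta_k\cdot g_k+\sqrt{2\nu h}\,\xi_k\cdot\delta_k .$$
Strong convexity gives $\delta_k\cdot g_k\ge U_{t(k)}(\theta_k)+\frac12|\delta_k|^2$. Also $|v_k|^2+|v_{k+1}|^2\le C(|\hat v_k|^2+h^2\Lambda E_k+Q)$. So for an absolute constant $C_1\ge2$,
$$J_{k+1}-J_k\le h\Big(C_1|\hat v_k|^2-\tfrac12E_k-\tfrac12|\delta_k|^2+CQ\Big)+\sqrt{2\nu h}\,\xi_k\cdot\delta_k.\tag{B5}$$

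*Step 3: decay.* For $1\le\lambda\le\nu/(4C_1)$, let $\mathcal E_k=\mathcal H_k+\lambda J_k$. By Young's inequality, $\mathcal E_k$ is within constant factors of $E_k+\lambda\nu|\delta_k|^2$.

Call a sequence of consecutive accepted steps a *run*. Sum (B4) and $\lambda$ times (B5) over a run from $j$ to $k$, and apply (B1) and (B3). The terms in $|\hat v_i|^2$ have a nonpositive total coefficient. The maximum in (B3) can be absorbed, because the inequality holds at every intermediate endpoint. This gives
$$\max_{j\le i\le k}\mathcal E_i+\lambda h\sum_{i=j}^{k-1}\big(E_i+|\delta_i|^2\big)\le C\mathcal E_j+C\nu Q\big(\lambda+h(k-j)\big).\tag{B6}$$

We use an elementary fact. Let $0<r\le1$, and suppose a nonnegative sequence satisfies, for all $j\le k$,
$$\max_{j\le i\le k}a_i+r\sum_{i=j}^{k-1}a_i\le Ca_j+A\big(1+r(k-j)\big).$$
Then $a_k\le C'(e^{-cr(k-j)}a_j+A)$. Indeed, a block of length $\lceil2C^2/r\rceil$ starting at $j$ contains a term at most $a_j/(2C)+2A$. Applying the hypothesis from that term shows that the block ends below $a_j/2+C'A$. Iterate.

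Apply this fact to (B6) with $\lambda=\nu/(4C_1)$ and $r=h/\nu$:
$$E_k+\nu^2|\delta_k|^2\le Ce^{-ch(k-j)/\nu}\big(E_j+\nu^2|\delta_j|^2\big)+C\nu^2Q.\tag{B7}$$
On any part of a run where $|\delta_i|^2\le CQ$, apply it again with $\lambda=1$ and $r=h$:
$$E_k\le Ce^{-ch(k-j)}E_j+C\nu Q.\tag{B8}$$

*Step 4: restarts.* Recall that $nh/\nu\ge Q$. After $\lfloor n/2\rfloor$ steps of a run, (B7) gives $|\delta_k|^2\le CQ$. After $n$ steps, (B8) gives $E_k\le CQ^4$. If the run starts with $E+|\delta|^2\le CQ$, both bounds hold from its start.

Whenever $E_k\le CQ^4$, the next proposal satisfies
$$|v^+|\le|v_k|+h|g_k|+\sqrt{2\nu hQ}\le CQ^2<V.$$
So a run that has reached this regime continues to the end of the stretch.

Suppose a restart begins inside the stretch, in round $s$. Its output has $U_s\le1$, so $E\le CQ$ throughout the restart by (B3). Strong convexity then gives $|\delta|^2\le CQ$. The following run therefore lasts to the end of the stretch.

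A restart in progress at the start of the stretch ends within $n$ steps. The first run in the stretch either lasts $n$ steps and then continues, or triggers one more restart. In both cases, all steps after the first $4n\le4mN$ are accepted and have $E_k\le CQ^4\le Q^5$. ∎

### B.2 A Reference Chain

Fix $L=L_s$ and $\pi=\pi_s$. Draw $y_0\sim\pi$ and $u_1\sim\mathcal N(0,I)$ independently, and set $y_1=y_0+hu_1$. For $k\ge1$, update $(y_k,u_k)$ by (3), with the fixed loss $L$ and no speed limit.

**Lemma 5.** *Let $1\le M\le3n$. Outside an event of negligible probability, $L(y_k)\le\min L+Q$ and $|u_k|^2\le Q$ for $1\le k\le M$. Moreover, for every measurable $f:\mathbb R^D\to[0,1]$,*
$$\tfrac12\int f\,d\pi-\iota\le\mathbb Ef(y_M)\le2\int f\,d\pi+\iota .$$

*Proof.* Put $g_k=\nabla L(y_k)$, $\bar u_k=(u_k+u_{k+1})/2$, and $A_k=u_{k+1}-u_k+hg_k$. The path $(y_0,\dots,y_j)$ has density proportional to
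$$\exp\Big(-L(y_0)-\tfrac12|u_1|^2-\sum_{k=1}^{j-1}\frac{|A_k+\nu h\bar u_k|^2}{4\nu h}\Big).$$
Reversing the path preserves each $A_k$ and changes the sign of $\bar u_k$. So the log-ratio of the densities of a path and its reversal is
$$W=L(y_j)-L(y_0)-h\sum_{k=1}^{j-1}g_k\cdot\bar u_k=\sum_{k=1}^j\tau_k+\frac h2(g_0\cdot u_1+g_j\cdot u_j),$$
where $\tau_k$ is the trapezoid error in (A3) between $y_{k-1}$ and $y_k$.

Let $\mathcal T_j$ be the set of paths on which $L\le\min L+4Q$ and all speeds are at most $3\sqrt Q$. This set is invariant under reversal. On it, (A1) gives
$$|W|\le Cnb\Lambda h^3Q^{3/2}+Ch\sqrt\Lambda\,Q\le C/Q\le\log2 .$$

Call an index $j\ge1$ bad if $L(y_j)>\min L+Q$ or $|u_j|^2>Q$. Call index 0 bad if the same holds for the pair $(y_0,u_1)$. Index 0 is bad with negligible probability.

Suppose that $j\ge1$ is the first bad index and that all noise vectors satisfy $|\xi|^2\le Q$. Then $|u_j|\le3\sqrt Q$. Since $\sqrt{L-\min L}$ is $\sqrt\Lambda$-Lipschitz, the path lies in $\mathcal T_j$. Its reversal has index 0 bad, so this event has probability at most $2\,\mathbb P(0\text{ is bad})$. A union bound proves the first claim.

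For the second claim, reversal shows that $\mathbb E[f(y_M)\mathbf 1_{\mathcal T_M}]$ is within a factor of two of $\mathbb E[f(y_0)\mathbf 1_{\mathcal T_M}]$. The complement of $\mathcal T_M$ has negligible probability. ∎

### B.3 Response to a Perturbation

For a sequence $(e_k)$, write $\dot e_k=(e_k-e_{k-1})/h$. Consider the linear recursion
$$\big(1+\tfrac{\nu h}2\big)e_{k+1}-2e_k+\big(1-\tfrac{\nu h}2\big)e_{k-1}+h^2G_ke_k=h^2f_k,\qquad 1\le k<M.\tag{B9}$$
Define $[e]_k^2=|\dot e_k|^2+\|e_k\|^2_{G_k}+\nu^2|e_k|^2$.

**Lemma 6.** *There is an absolute $c_0>0$ such that the following holds. Suppose $I\preceq G_k\preceq\Lambda I$ and $e^{-c_0\nu h}G_k\preceq G_{k+1}\preceq e^{c_0\nu h}G_k$. Then:*

*(a) $[e]_M\le Ce^{-c(M-1)h/\nu}[e]_1+Ch\sum_k|f_k|$.*

*(b) If $e_0=e_1=0$, then $|e_M|\le Ch\sum_k\|f_k\|_{G_k^{-1}}$.*

*Proof.* (a) First let $f=0$, and put
$$\mathcal L_k=\tfrac12|\dot e_k|^2+\tfrac12e_k^\top G_ke_{k-1}+\tfrac\nu4\Big(e_k\cdot\dot e_k+\tfrac\nu2\,e_k\cdot e_{k-1}\Big).$$
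By (A1) and Young's inequality, $\mathcal L_k$ is within constant factors of $[e]_k^2$. Expansion gives the identity
$$\mathcal L_{k+1}-\mathcal L_k=-\nu h\Big|\frac{\dot e_k+\dot e_{k+1}}2\Big|^2+\frac{\nu h}4\Big(|\dot e_{k+1}|^2-\|e_k\|_{G_k}^2\Big)+\tfrac12e_{k+1}^\top(G_{k+1}-G_k)e_k .$$
By (B9) and (A1), both $|\dot e_{k+1}-\dot e_k|$ and $\|e_{k+1}-e_k\|_{G_k}$ are at most $Q^{-1}(|\dot e_k|+\|e_k\|_{G_k})$. For small $c_0$, it follows that
$$\mathcal L_{k+1}-\mathcal L_k\le-\frac{\nu h}8\big(|\dot e_k|^2+\|e_k\|^2_{G_k}\big)\le-\frac{ch}\nu\,\mathcal L_k .$$
A force $f_k$ changes the next state by at most $2h|f_k|$ in the norm $[\cdot]_{k+1}$. Linearity gives (a).

(b) Fix a unit vector $u$. Set $\chi_M=0$ and $\chi_{M-1}=hu$, and solve backwards:
$$\big(1+\tfrac{\nu h}2\big)\chi_{k-1}-2\chi_k+\big(1-\tfrac{\nu h}2\big)\chi_{k+1}+h^2G_k\chi_k=0 .$$
This is the unforced recursion (B9) in reversed time, and the hypothesis on $(G_k)$ is symmetric in time. The initial state has norm at most 2, so (a) gives $\|\chi_k\|_{G_k}\le C$ for all $k$. Take the inner product of (B9) with $\chi_k$ and sum over $k$. The interior terms cancel, leaving
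$$\big(1+\tfrac{\nu h}2\big)\,h\,u\cdot e_M=h^2\sum_k\chi_k\cdot f_k .$$
Cauchy–Schwarz gives (b). ∎

### B.4 Coupling the Two Chains

Fix $t\ge5m$ and let $s_0=t-m+1$. From here through Appendix C.2, write $L,\pi,H,\Phi$ for $L_{s_0},\pi_{s_0},H_{s_0},\Phi_{s_0}$. Let $\mathcal F$ be the history, including the sampler's noise, before round $s_0$. Given $\mathcal F$, the true parameter has law $\pi$.

Put $M=mN+1$, so that $n<M\le3n$. Relabel the iterates $\theta_{(t-m)N},\dots,\theta_{tN}$ as $\theta_1,\dots,\theta_M$. Run the reference chain for $L$ from a fresh start, using the same noise vectors as these steps. Its endpoint $y=y_M$ is independent of $\theta_*$ given $\mathcal F$.

**Lemma 7.** *There is an event $\mathcal G_t$ with $\mathbb P(\mathcal G_t^c)\le\mathbb P(\epsilon_t>\epsilon_0)+\iota$ on which the following hold. Round $t$ is quiet, $L(\theta_*)$ and $L(y)$ are at most $\min L+Q$, and the parameter used in round $t$ is*
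$$\theta_M=y+\Delta+\Delta',\qquad \|\Delta\|_H\le Q^C\sqrt{\epsilon_0},\qquad |\Delta'|\le Q^C\epsilon_t .$$

*Proof.* Suppose that $t$ is quiet and that the good events of Lemmas 4 and 5 hold. Put
$$e_k=\theta_k-y_k,\qquad \dot e_k=v_k-u_k,\qquad G_k=\int_0^1\nabla^2L(y_k+re_k)\,dr .$$
By Lemma 2(b), both chains lie in the convex set $\{\Phi\le Q^C\}$. So Lemma 2(a) gives
$$Q^{-C}H\preceq G_k\preceq Q^CH,\qquad |(G_k-H)u|\le Q^C\|u\|_H,\qquad \|\theta_k-\theta_*\|_H+\|y_k-\theta_*\|_H\le Q^C.\tag{B10}$$
Both chains have speed at most $V$. By (A2), consecutive matrices $G_k$ differ by a factor of at most $e^{2bhV}$. By (A1), Lemma 6 applies.

The noise cancels in $e_k$. So $e_k$ satisfies (B9) with force $f_k=f_k'+f_k''$, where
$$f_k'=-\sum_s\nabla\ell_s(\theta_*),\qquad f_k''=-\sum_s\big[\nabla\ell_s(\theta_k)-\nabla\ell_s(\theta_*)\big].$$
The sums run over the rounds $s\ge s_0$ observed before step $k$. We split $e=e'+e''+e'''$.

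*Sampling noise in the new data.* Let $e'$ solve (B9) with the constant matrix $H$, force $f'$, and zero initial state. Suppose a constant force $f$ is switched on at some step. The response is $H^{-1}f$ plus an unforced solution that starts at rest from $-H^{-1}f$. By Lemma 6(a), its $H$-norm is at most $C\nu\|f\|_{H^{-1}}$.

Thus $e_k'$ is a sum over $s$ of linear images of $\nabla\ell_s(\theta_*)$, under maps determined by $H$. This sum is defined on the whole probability space. Given $\theta_*$, the past, and the action in round $s$, the $s$th term has mean zero. Its $H$-norm is at most $C\nu\omega_s$, where $\omega_s=\max_i\|z_{s,i}\|_{H^{-1}}$.

Discard all terms from the first $s$ at which the running sum of $\omega_s^2$ exceeds $\epsilon_0$. This rule is predictable, and by Lemma 3(b) it discards nothing when $t$ is quiet. Apply the Azuma–Hoeffding inequality to each coordinate of $H^{1/2}e_k'$. Outside a further negligible event,
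$$\max_k\|e_k'\|_H\le C\nu\sqrt{DQ\epsilon_0}.$$

*Curvature added by the new data.* Let $e''$ solve (B9) with matrices $G_k$, force $f''$, and zero initial state. By (A2) and Lemma 3(b),
$$\|\nabla\ell_s(\theta_k)-\nabla\ell_s(\theta_*)\|_{H^{-1}}\le\omega_sX_s(\theta_k-\theta_*)\le w_s\|\theta_k-\theta_*\|_H .$$
Lemma 6(b), (B10), and $hM\le6Q^4$ now give $|e_M''|\le Q^C\epsilon_t$.

*The remainder.* The sequence $e'''=e-e'-e''$ solves (B9) with matrices $G_k$ and force $(H-G_k)e_k'$. Its initial norm is at most $Q^C$. By Lemma 6(a) and (B10),
$$\|e_M'''\|_H\le Q^C\big(e^{-cQ}+\sqrt{\epsilon_0}\big).$$
For large $C_0$ we have $e^{-cQ}\le\sqrt{\epsilon_0}$. Take $\Delta=e_M'+e_M'''$ and $\Delta'=e_M''$. ∎

## C Proofs of Theorem 1 and Corollary 1

### C.1 Stability of the Optimal Profit

Write $F=F_t$ and $F_*=F(\theta_*)$, and suppress the context $\mathbf c_t$. Under either assumption on contexts, $F$ is $\mathcal F$-measurable. It takes values in $[0,1]$ and is $b$-Lipschitz by (A2).

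For each $\theta$, measurably choose an optimal action. At that action, define
$$\zeta(\theta)=\sum_{i=1}^Kq_i(\theta)\big(p_i-F(\theta)\big)z_i .$$

**Lemma 8.**

*(a) If $|u|\le1/b$, then $F(\theta+u)-F(\theta)\ge\frac13(\zeta(\theta)\cdot u)_+-3(\zeta(\theta)\cdot u)_-$.*

*(b) Let $\mathcal K=\{L\le\min L+Q\}$. If $\theta_*\in\mathcal K$, then*
$$\int_{\mathcal K}\|\zeta\|_{H^{-1}}\,d\pi\le Q^C\int|F-F_*|\,d\pi .$$

*Proof.* (a) Every action satisfies
$$\sum_{i\ge1}\big(p_i-F(\theta)\big)e^{z_i\cdot\theta}\le F(\theta),\tag{C1}$$
with equality exactly at optimal actions. At an optimal action, every $p_i$ is at least $F(\theta)$. Otherwise, raising $p_i$ to 1 would turn one negative term into a nonnegative one and leave the others unchanged.

At the chosen action $a$,
$$R_{\theta+u}(a)-F(\theta)=\frac{\sum_{i\ge1}q_i\,(p_i-F(\theta))\,(e^{z_i\cdot u}-1)}{\sum_{i\ge0}q_i\,e^{z_i\cdot u}}.$$
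The numerator is at least $\zeta(\theta)\cdot u$, and the denominator lies in $[1/e,e]$.

(b) Let $u_1,\dots,u_{2D}$ be the columns of $\pm\varrho H^{-1/2}$. By (a),
$$\varrho\,\|\zeta(\theta)\|_{H^{-1}}\le\sum_j(\zeta(\theta)\cdot u_j)_+\le3\sum_j\Big(|F(\theta+u_j)-F_*|+|F(\theta)-F_*|\Big).$$
By Lemma 2(c), $\pi(\theta)\le e\,\pi(\theta+u_j)$ on $\mathcal K$. Integrating gives the claim with factor $23D/\varrho$. ∎

### C.2 Proof of Theorem 1

Fix $t\ge5m$. Let $\tilde\theta$ be the parameter used in round $t$, which equals $\theta_M$ on $\mathcal G_t$. Define the regret, the prediction error, and a combined error:
$$r_t=F_*-R_{\theta_*}(a_t),\qquad P_t=|R_{\tilde\theta}(a_t)-R_{\theta_*}(a_t)|,\qquad Z=\big(F(y)-F(\tilde\theta)\big)_++P_t .$$
Put $\bar Z=\mathbb E\min(1,Z)$ and $A=\mathbb E\int|F-F_*|\,d\pi$.

*Step 1: regret is controlled by $\bar Z$.* Given $\mathcal F$, the true parameter has law $\pi$. By symmetry, $\mathbb E\int(F-F_*)_\pm\,d\pi=A/2$. Lemma 5, applied given $(\mathcal F,\theta_*)$, yields
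$$\mathbb E(F(y)-F_*)_+\ge A/4-\iota,\qquad \mathbb E(F_*-F(y))_+\le A+\iota .$$
Since $a_t$ is optimal for $\tilde\theta$, we have $F(y)\le F_*-r_t+Z$. Hence $(F(y)-F_*)_+\le Z$ and $r_t\le(F_*-F(y))_++Z$. Both left sides are at most 1, so
$$A\le4\bar Z+\iota,\qquad \mathbb Er_t\le5\bar Z+\iota.\tag{C2}$$

*Step 2: the coupling error is absorbed.* We now fix $C_*$. First take it large enough that, on $\mathcal G_t$, we have $\|\Delta\|_H\le\varrho$ and $2(\Phi(y)+1)\le1/\epsilon_0$. On $\mathcal G_t$, Lemma 8(a) then gives
$$\big(F(y)-F(\tilde\theta)\big)_+\le3\|\zeta(y)\|_{H^{-1}}\|\Delta\|_H+b|\Delta'| .$$
Since $\|\zeta\|_{H^{-1}}\le b$, Lemmas 5 and 8(b) give
$$\mathbb E\big[\|\zeta(y)\|_{H^{-1}}\mathbf 1_{\mathcal G_t}\big]\le Q^CA+\iota .$$
So the first term contributes at most $Q^C\sqrt{\epsilon_0}\,A+\iota$ to $\bar Z$. Increase $C_*$ until this is at most $A/8+\iota$. By (C2), it is then at most $\bar Z/2+\iota$ and can be absorbed. From here on, constants may depend on $C_*$.

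Using $\mathbb P(\epsilon_t>\epsilon_0)\le\mathbb E\min(1,\epsilon_t)/\epsilon_0$, we obtain
$$\mathbb Er_t\le10\,\mathbb E[P_t\mathbf 1_{\mathcal G_t}]+Q^C\,\mathbb E\min(1,\epsilon_t)+\iota.\tag{C3}$$

*Step 3: the prediction error.* Let $\Sigma_s=\nabla^2\ell_s(\theta_*)$, and define
$$\widetilde H_t=I+\sum_{s<t:\ w_s\le\epsilon_0}\Sigma_s,\qquad \widetilde w_t=\mathbf 1\{w_t\le\epsilon_0\}\min\big(1,\operatorname{tr}(\widetilde H_t^{-1}\Sigma_t)\big).$$
Since $\det(I+B)\ge1+\operatorname{tr}B$ for $B\succeq0$,
$$\sum_t\widetilde w_t\le2\log\det\widetilde H_{T+1}\le2D\log\Lambda.\tag{C4}$$

Work on $\mathcal G_t$ and put $\delta=y+\Delta-\theta_*$. Lemmas 2(c) and 3(b) give
$$\Phi_t(y+\Delta)\le2(\Phi(y)+1)\le1/\epsilon_0 .$$
So $X_s(\delta)\le1$ for every $s\le t$ with $w_s\le\epsilon_0$, including $s=t$. By (A2), for such $s$ the Hessian of $\ell_s$ is within a factor $e^2$ of $\Sigma_s$ along the segment from $\theta_*$ to $y+\Delta$. Taylor's formula then gives $\|\delta\|^2_{\widetilde H_t}\le C(\Phi(y)+1)$.

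Along the same segment, the derivative of $R_\theta(a_t)$ is the covariance of $p_I$ and $z_{t,I}\cdot\delta$. Its absolute value is at most $e\|\delta\|_{\Sigma_t}$. Profits lie in $[0,1]$, so
$$P_t\le C\sqrt{\widetilde w_t\,(\Phi(y)+1)}+b|\Delta'| .$$
On $\mathcal G_t$ we have $\Phi(y)\le Q^C$. Lemmas 5 and 1(c) therefore give $\mathbb E[(\Phi(y)+1)\mathbf 1_{\mathcal G_t}]\le2D+2$.

*Step 4: summation.* By Cauchy–Schwarz and (C4),
$$\sum_{t\ge5m}\mathbb E[P_t\mathbf 1_{\mathcal G_t}]\le CD\sqrt{T\log\Lambda}+Q^C\sum_{t\ge5m}\mathbb E\min(1,\epsilon_t).$$
The first $5m$ rounds cost at most $5m$. Combining (C3) with Lemma 3(a),
$$\mathrm{Reg}^B_T\le CD\sqrt{T\log\Lambda}+\kappa Q^Cm .$$
Finally, $m\le3Q^8\sqrt T/N$ because $N\le\sqrt T$. ∎

### C.3 Proof of Corollary 1

By (C1), an optimal price $p_i$ maximizes $(p-F(\theta))e^{-\langle\beta_i,\mathbf c\rangle p}$ over $[\underline p,1]$. It is therefore the projection onto $[\underline p,1]$ of
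$$F(\theta)+\frac1{\max(1,\langle\beta_i,\mathbf c\rangle)}.$$
This expression is $2b$-Lipschitz in $\theta$, even when the optimal promotion changes. An accepted step thus changes the price by at most $2bhV\le T^{-1/2}$.

When $N=1$, each completed restart occupies $n=m$ rounds. By Lemma 4, none of them is quiet, outside a negligible event. By Lemma 3(a), the expected number of rounds that are not quiet is at most $\kappa Q^Cm$. ∎

## D Proof of Theorem 2

Let $\sigma(u)=1/(1+e^{-u})$. The algorithm plays $x=1$ when its current $\gamma$ is positive, and $x=0$ when it is negative.

### D.1 Two Seasons

Let $Z$ be $\sqrt\psi$ times the chain's second-season promotion coefficient. Until $x=1$ is played in that season, $Z$ follows the autonomous recursion
$$Z\leftarrow(1-\eta)Z+\sqrt{2\eta}\,\xi,\qquad Z_0=0 .$$
It is a centered Gaussian. Its variance $s^2$ satisfies $1-s_{\rm new}^2\le(1-\eta)^2(1-s^2)$.

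Put $\tau=T\eta_{T/2+1}/2\le1$. The first-season step sizes sum to at least $\tau$. So at the change of season, $s^2\ge1-e^{-2\tau}\ge\tau/2$, and $Z\le-s$ with probability at least $0.15$.

The step sizes of the next $\lfloor T/(100N)\rfloor$ rounds sum to at most $\tau/50$. Over these steps, $Z/\prod(1-\eta)$ is a martingale whose increments have total variance at most $\tau/24$. By Kolmogorov's inequality, it rises by $s$ with probability at most $1/12$.

So with probability at least $1/8$, the promotion is not played in any of these rounds. This event depends only on the sampler's noise, and is therefore independent of $\theta_*$. On it, each round costs $\mathbb E(\sigma(\alpha_*+\gamma_*)-\sigma(\alpha_*))_+>0$ in expectation. ∎

### D.2 One Stationary Market

Here constants may depend on $(\theta_*,N,\psi,\eta_0)$. Let $j=\lceil C_2\log\log T\rceil$, with $C_2$ large.

*An unlucky start.* Draw in advance the purchase decisions of successive unpromoted customers, $Y_1,Y_2,\dots$, and those of successive promoted customers. With probability at least $e^{-Cj}$, the first $j$ promoted customers do not buy and
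$$\Big|\sum_{i\le l}\big(Y_i-\sigma(\alpha_*)\big)\Big|\le Cl^{2/3}\quad\text{for all }l.$$
Condition on such outcomes.

Next, require every iterate in rounds $1,\dots,j$ to lie within $1/2$ of $(\alpha_*,2)$, and every iterate in rounds $j+1,\dots,j^2$ to lie within $1/2$ of $(\alpha_*,-2)$. On bounded sets, $\eta_t|\nabla L_t|\le C$. So each step in round $t$ meets this requirement with conditional probability at least $e^{-Ct}$. The whole requirement has probability at least $e^{-Cj^4}$.

After round $j^2$, stop at the first step where $\gamma\ge0$ or $|\alpha-\alpha_*|>1$. We show that this happens by round $T$ with probability at most $1/2$.

*The intercept stays accurate.* Before stopping, the intercept follows
$$\alpha^+=\alpha-\frac{\eta_0}t\Big[(t-1-j)\big(\sigma(\alpha)-\sigma(\alpha_*)\big)+O(t^{2/3})\Big]+\sqrt{2\eta_t/\psi}\,\xi .$$
Its deterministic part stays within $1-c$ of $\alpha_*$. So the probability of stopping because of $\alpha$ is at most $\sum_{t>j^2}2Ne^{-ct}\le1/4$.

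*The promotion is not retried.* Before stopping, the promotion coefficient follows
$$\gamma^+=\gamma-\eta_t\big(\gamma+j\,\sigma(\alpha+\gamma)\big)+\sqrt{2\eta_t/\psi}\,\xi .$$
For $\gamma\in[-1,0]$, we have $\gamma+j\sigma(\alpha+\gamma)\ge c_1j$. With $\lambda=\psi c_1j$, this gives $\mathbb Ee^{\lambda\gamma^+}\le e^{\lambda\gamma}$.

For $\gamma<-1$, use $\eta_t\le1/4$ and $\eta_t\lambda^2\le C$ to get
$$\mathbb Ee^{\lambda\gamma^+}-e^{\lambda\gamma}\le C\eta_t\big(\lambda|\gamma|+\lambda^2\big)e^{-3\lambda|\gamma|/4}\le C\eta_te^{-\lambda/2}.$$
By optional stopping, the probability of stopping because of $\gamma$ is at most $e^{-\lambda}+Ce^{-\lambda/2}\log T$. This is at most $1/4$ for large $C_2$.

Therefore, with probability at least $e^{-Cj^4}$, the promotion is never played after round $j$. Each later round then loses $\sigma(\alpha_*+\gamma_*)-\sigma(\alpha_*)>0$. The constants are uniform over $\theta_*\in[0,1]\times[1,2]$, which gives the Bayesian statement. ∎
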